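# Directed Vertex Connectivity Augmentation in Randomized Almost Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Végh and Benczúr [2008] find, in $O(n^7)$ time, a smallest set of new edges that makes an $n$-vertex digraph $k$-vertex-connected. We give a randomized algorithm that solves this problem with high probability in $n^{3+o(1)}$ time, for every digraph and every $k<n$. It also returns an optimal dual solution. The bound uses almost-linear-time maximum flow. With blocking flows instead, the algorithm is combinatorial and takes $\tilde O(n^{3.5})$ time. The improvement is specific to vertex connectivity demands and is not claimed for general crossing supermodular functions.

We keep the idea of pushing down a witness for each edge of a feasible solution, but organize the work into rounds of almost quadratic cost. A solution with $\gamma\ge1$ edges more than the optimum is improved within $O(n\log^2 n/\gamma)$ rounds.

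*Key Words and Phrases:* Vertex connectivity augmentation, primal-dual algorithm, randomized algorithm

## 1. Introduction

In directed vertex connectivity augmentation we are given a digraph $G$ on $n$ vertices and an integer $1\le k<n$. Any directed edge may be added at unit cost, and the goal is to make $G$ $k$-vertex-connected as cheaply as possible.

Frank and Jordán [1995] proved a min-max formula for this problem through their theorem on covering crossing supermodular functions on set pairs. Their polynomial algorithm uses the ellipsoid method. Combinatorial algorithms were found for fixed $k$ [Frank and Jordán 1999] and for raising the connectivity by one [Benczúr 2003; Frank and Végh 2008]. Végh and Benczúr [2008] gave a combinatorial algorithm for the general case. To our knowledge, their $O(n^7)$ bound is the best published one for arbitrary $k$. It includes $O(n^5)$ graph searches, so faster flow algorithms alone do not improve it.

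This article gives a randomized algorithm with running time $n^{3+o(1)}$, and a randomized combinatorial version with running time $\tilde O(n^{3.5})$ (Theorem 2.2). Here $\tilde O$ hides powers of $\log n$.

Végh and Benczúr assign to each edge of a feasible solution a tight set pair, its *witness*. They push the witnesses down until these either form a dual solution or reveal a way to save an edge. We use this scheme, and Section 3.1 adapts their pushdown and rewinding lemmas to an arbitrary order of steps. The savings come from three additions.

1. We order the steps in rounds, each of which produces a dual solution. The duality gaps of all rounds of one search sum to $O(n\log^2 n)$. As in the matching algorithm of Hopcroft and Karp [1973], a solution far from optimal is therefore improved quickly.
2. We compute the witnesses of a round together, partly implicitly, from flow networks of total size $\tilde O(n^2)$.
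3. We undo a round at the same cost, even when this moves many edges.

Several other tools come from earlier work. Uncrossing with an empty corner goes back to Jordán [1993, 1995]. The starting solution follows Cheriyan and Thurimella [2000], and the bound on its size is a form of a theorem of Mader [1985]. Shrinking a flow network around a sampled vertex is due to Li et al. [2021]. The underlying fact, that vertices on the small side of a cut have similar neighborhoods, is also used by Jiang et al. [2025] and by Belgi and Nutov [2026]. Classifying cuts by their first vertex in an ordering is familiar from Hao and Orlin [1994].

Section 2 states the result and the properties of tight pairs. Section 3 describes the algorithm and proves it correct, given three subroutines. Section 4 implements these, and Section 5 adds up the running time.

## 2. Set Pairs as Rectangles

Let $S$ be a set of *rows* and $T$ a set of *columns*, each of size at most $n$. Rows and columns are called *lines*. We are given a set $A\subseteq S\times T$ of *cells* and an integer $d\ge1$. For $B\subseteq A$, write $B(s)=\{t:(s,t)\in B\}$ and $B(t)=\{s:(s,t)\in B\}$.

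A *rectangle* is a nonempty set $v=v^-\times v^+\subseteq A$. Its *demand* is
$$p(v)=|v^-|+|v^+|-d .$$
A set $F\subseteq A$ is a *cover* if $|F\cap v|\ge p(v)$ for every rectangle $v$. The cells of $F$ are *edges*, written $e=(s_e,t_e)$. The cells of $Z=A\setminus F$ are *free*. The total demand $p(\mathcal D)$ of a family $\mathcal D$ of pairwise disjoint rectangles is a lower bound on the size of every cover.

**LEMMA 2.1.** *$F$ is a cover if and only if $Z$ contains no rectangle of demand one.*

PROOF. Necessity is clear. Suppose $|F\cap v|<p(v)$ and $p(v)\ge2$. Choose a side of $v$ with at least two lines and delete one of them, taking a line through an edge of $v$ if there is one. The violation persists and the demand drops by one. Repeat until the demand is one. □

For augmentation, let $S$ and $T$ be copies of the vertex set, let $A$ consist of the pairs of distinct vertices that are not edges of $G$, and put $d=n-k$. Rectangles are then the Frank–Jordán set pairs, and disjointness is their independence. By Lemma 2.1, $G+F$ is $k$-connected exactly when $F$ is a cover.

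**THEOREM 2.2.** *Given $A$ and $d$, a randomized algorithm finds with high probability a cover $F$ and a family $\mathcal D$ of disjoint rectangles with $|F|=p(\mathcal D)$. It runs in $n^{3+o(1)}$ time, or in $\tilde O(n^{3.5})$ time with only combinatorial flow algorithms. In particular, these bounds hold for making an $n$-vertex digraph $k$-vertex-connected with the fewest new edges, for any $k<n$.*

The cases $d=1$ and $d>2n$ are trivial, so assume $2\le d\le 2n$. Fix a cover $F$. Every line has at most $d-1$ free cells, and it is *saturated* if it has exactly $d-1$. A rectangle is *tight* if its slack $\sigma(v)=|F\cap v|-p(v)$ is zero. Write $v\le u$ if $v^-\subseteq u^-$ and $v^+\supseteq u^+$, and put
$$u\wedge v=(u^-\cap v^-)\times(u^+\cup v^+),\qquad u\vee v=(u^-\cup v^-)\times(u^+\cap v^+).$$

**LEMMA 2.3.** *Let $u,v$ be tight rectangles with a common column. If they intersect, then $u\wedge v$ and $u\vee v$ are tight and together contain all edges of $u\cup v$. If they are disjoint, then $|u^+\cup v^+|\ge d$. If equality holds here, then $u\vee v$ is tight and contains all edges of $u\cup v$.*

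PROOF. Apply the formula for $\sigma$ also to a pair with no rows. Counting gives
$$\sigma(u)+\sigma(v)=\sigma(u\wedge v)+\sigma(u\vee v)+x,$$
where $x$ is the number of edges of $u\cup v$ in neither $u\wedge v$ nor $u\vee v$. Rectangles have nonnegative slack. In the disjoint case, $\sigma(u\wedge v)=d-|u^+\cup v^+|$. □

A rectangle is *narrow* if it has at most $(d+1)/2$ columns, and *wide* otherwise. A row of $v$ is *clean* if it holds no edge of $v$. By Lemma 2.3, an edge $e$ that lies in a tight rectangle lies in a least one, denoted $q(e)$.

**LEMMA 2.4.** *Let $v$ be tight. The following hold, and (a)–(c) also hold with rows and columns exchanged.*

(a) *If $v$ has at least two rows, no row holds two edges of $v$.*

(b) *A rectangle with a single row $s$ is tight if and only if $s$ is saturated and the rectangle contains all free cells of $s$.*

(c) *$v$ has at least $d-|v^+|$ clean rows, and hence at least $d/4$ if it is narrow. Also $|Z(t)\setminus v^-|<|v^+|$ for $t\in v^+$.*

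(d) *Two wide tight rectangles with a common row intersect.*

(e) *At most one edge of an unsaturated row lies in a wide tight rectangle. At most one edge of an unsaturated column lies in a narrow tight rectangle.*

(f) *If $q(e)$ has at least two rows, then $e$ is its only edge.*

PROOF. Deleting a row with $i$ edges changes the slack by $1-i$. This gives (a) and (f). Part (b) is immediate. For (c), at least $|v^-|-p(v)=d-|v^+|$ rows are clean, and all of them lie in $Z(t)$.

For (d), by (a) and (b) each rectangle contains at least $d/2$ of the at most $d-1$ free cells of the row.

For (e), suppose that two edges of a row lie in wide tight rectangles. The meet of these rectangles is tight and contains both edges, so the row is saturated by (a) and (b). For columns use the join, noting that two narrow rectangles with a common column have at most $d$ columns together. □

## 3. The Algorithm

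Given a cover, Algorithm SEARCH either proves it optimal or calls Procedure REDUCE, which returns a cover with one edge fewer. We first describe the elementary steps of the two procedures.

### 3.1. Witnesses and Slides

An edge $g$ *escapes* $v$ if $s_g\in v^-$ and $t_g\notin v^+$. A rectangle $v$ *respects* a rectangle $r$ if $v\cap r=\emptyset$ or $v\le r$.

If two intersecting rectangles $u,v$ respect $r$, so do $u\wedge v$ and $u\vee v$. This is clear unless, say, $u\le r$ and $v\cap r=\emptyset$. In that case $u\wedge v\le r$. Moreover, $v$ shares a row with $r$ and hence no column, so $u\vee v$ is disjoint from $r$.

A *schedule* is a sequence of steps that record rectangles. Time $\tau$ is the moment after $\tau$ steps. A tight rectangle is *alive* if it respects all rectangles recorded so far, and *dead* otherwise. An edge $g$ that lies in an alive rectangle at time $\tau$ lies in a greatest one, its *witness* $u_\tau(g)$. Step $\tau+1$ *scans* a set of edges that have witnesses, recording $u_\tau(g)$ for each of them. Witnesses can only decrease with time.

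**LEMMA 3.1.**

(a) *If $v$ is alive at time $\tau$ and does not respect $u_\tau(g)$, then $g$ escapes $v$, and $v$ respects no later witness of $g$.*

(b) *A tight rectangle $v$ is dead if and only if some scanned edge $g$ escapes $v$ and the last rectangle recorded for $g$ intersects $v$.*

(c) *If the witness of $g$ has at least two columns, all its edges other than $g$ have been scanned.*

(d) *A narrow witness $u_\tau(g)$ intersects every narrow rectangle that is alive at time $\tau$ and shares a column with it.*

PROOF. Write $u$ for the witness of $g$.

(a) The rectangle $u\vee v$ is alive and is not below $u$, so it misses $g$. By Lemma 2.3, $g$ lies in $u\wedge v$ and therefore escapes $v$. Every later witness of $g$ has the row $s_g$ and all columns of $u$. It thus intersects $v$ and is not above it.

(b) If $v$ is dead, apply (a) at the step in which it died. The converse is immediate.

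(c) Let $f\ne g$ be an edge of $u$. Deleting its column gives a greater tight rectangle containing $g$, which must be dead. The scanned edge supplied by (b) does not escape the alive rectangle $u$. It is therefore the unique edge $f$ of $u$ in the deleted column.

(d) Suppose that such a rectangle $v$ is disjoint from $u$. By Lemma 2.3, $u\vee v$ is tight and contains all edges of $u\cup v$. It is greater than $u$, so it is dead. Take an edge $h$ as in (b). Its row belongs to $u$ or $v$, and its last record intersects that rectangle. Since that rectangle is alive, it contains $h$. Hence $h\in u\vee v$, a contradiction. □

To *slide* $e$ to a row $s\in q(e)^-\setminus\{s_e\}$ means to replace it by the cell $(s,t_e)$. This cell is free by Lemma 2.4(f). Every tight rectangle containing $e$ contains the new cell, so the result $F'$ is a cover. We regard the new cell as the same edge in a new position. No rectangle with row $s$ loses an edge, so

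$$\text{every $F'$-tight rectangle with row $s$ is $F$-tight.}\tag{1}$$

**LEMMA 3.2.** *Suppose that $g$ escapes $q(e)$, and that a tight rectangle $u\ni g$ intersects $q(e)$. Then $s_e\notin u^-$ and $t_e\in u^+$. After $e$ slides to row $s_g$, no tight rectangle containing $g$ is below $u$.*

PROOF. The tight rectangle $u\wedge q(e)$ has column $t_g$, so it is strictly below $q(e)$ and misses $e$. Hence $s_e\notin u^-$, and $e\in u\vee q(e)$ gives $t_e\in u^+$. A rectangle $v\le u$ with row $s_g$ contains the new position of $e$ but not the old one, so its slack increases. □

An edge $e$ is *exposed* at time $\tau$ if $q(e)$ does not exist or is dead at that time. An edge exposed at time $0$ can be deleted from the cover.

A cover obtained by slides *follows* the schedule up to time $\tau$ if every edge scanned in a step $i\le\tau$ has its original witnesses at all times before $i$. The first $\tau$ steps then form a schedule for the new cover, with the same records.

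**LEMMA 3.3.** *Let $q=q(e)$ be alive at time $\tau$.*

(a) *A slide of $e$ gives a cover that follows the schedule up to $\tau$. It preserves every witness $u_i(h)$, $i\le\tau$, that $q$ respects.*

(b) *If $q$ does not respect $u_\tau(g)$, then $e$ can slide to row $s_g$, and this leaves $g$ exposed at time $\tau$.*

PROOF. (a) Let $e'=(s,t_e)$ be the new position and $F'$ the new cover. We use induction on $i$, assuming that the records up to time $i$ are unchanged. A rectangle containing both or neither of $e,e'$ has the same slack in both covers. This applies to $q$. The witness of the moved edge, in either cover, is above $q$ and contains both cells. It is therefore preserved.

Let $h\ne e$, and suppose that $q$ respects $u=u_i(h)$. Then $u$ contains both or neither of $e,e'$, so $h$ has a witness $w\ge u$ in $F'$. If $w$ is $F$-tight, then $w=u$.

Otherwise $w$ contains $e$ but not $e'$. The rectangle $w\vee q$ is alive in $F'$ and contains both cells, so it is alive in $F$. If it contains $h$, then $q\le w\vee q\le u$. If not, then $h\in w\wedge q$, so $(s_h,t_e)\in q\cap u$, and again $q\le u$. In both cases $q\le w$, contradicting $e'\notin w$.

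Finally, $q$ respects all records up to $\tau$. By Lemma 3.1(a), it also respects all earlier witnesses of the edges concerned. This completes the induction.

(b) By Lemma 3.1(a), $g$ escapes $q$, and Lemma 3.2 applies to $u_\tau(g)$. If the new $q(g)$ were alive at $\tau$, it would be below $u_\tau(g)$ by (1). Lemma 3.2 excludes this. □

### 3.2. The Pushdown Rounds

In a *unit network*, every node other than the source and sink has total incoming or total outgoing capacity one. A *pass* consists of $\tilde O(n^2)$ ordinary operations and of maximum flow computations in unit networks with $O(n)$ nodes each and total size $\tilde O(n^2)$.

Lemmas 3.4–3.6 below describe randomized subroutines that succeed with high probability. They are proved in Section 4, and in this section we assume that they succeed. They involve a parameter $K=\Theta(\log n)$, with $K\ge2$.

The search keeps the following information.

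- Some edges are *marked*. An edge is marked only when no narrow alive rectangle contains it.
- A column is *intact* if it is saturated and belongs to no recorded rectangle. The rectangle $A(t)\times\{t\}$ of an intact column is alive, so its edges are unmarked.
- An unmarked edge outside the intact columns is *open*. Only marked and open edges are scanned.
- A row is *closed* once a rectangle with only that row has been recorded. Such a rectangle is wide by Lemma 2.4(b).
- Some recorded narrow rectangles, with pairwise disjoint column sets, are kept as *blocks*. Between phases, the last record of every unmarked scanned edge is a block.

*Every witness of a marked or open edge has at least two columns.* To see this by induction, consider a column $t$ that is not intact. If it is unsaturated, it contains no tight rectangle. Otherwise, the first record with column $t$ has at least two columns, and by Lemma 3.1(c) its cells in $t$ are free. By Lemma 2.4(b), this record kills every tight rectangle contained in $t$.

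Thus blocks have at least two columns. They also have at least two rows, since they contain an edge and a clean row.

**LEMMA 3.4.** *For any cover, one pass suffices to answer the following queries online, at most one per column. Given $t$ and $s\in Z(t)$, return fewer than $K$ edges of column $t$, including all that lie in a narrow tight rectangle without row $s$. If $t$ is unsaturated, $s$ and the condition on it may be omitted.*

```
Algorithm SEARCH(F)
  query each unsaturated column and mark its edges that are not returned
  repeat                                                   (one round)
     WIDE:   scan all marked edges twice
     CLOSE:  while a row that is not closed has at least K marked edges,
                scan its marked edges twice
     NARROW: scan selected open edges, merge their witnesses into
                new blocks, and scan the edges of the new blocks
     form the disjoint family D of Section 3.3
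  until p(D) = |F|
```

The phases WIDE and CLOSE may interrupt the search by calling REDUCE. We now give the details.

**Rows with two marked edges.** Suppose that we are about to scan twice the marked edges of a row $s$, and that there are at least two of them. If $s$ is unsaturated, we call REDUCE. Otherwise the witnesses exist, because $\{s\}\times A(s)$ is tight and respects every rectangle. For each of these edges the second step records
$$r(s)=\{\text{the free cells and the scanned edges of row } s\}.$$

Indeed, after the first step an alive rectangle containing one marked edge of $s$ is wide. By Lemma 2.4(d), it is below the records of the others and so contains them. It thus has a single row and contains all its free cells. The record of any scanned edge of $s$ has a free cell in $s$, so the rectangle contains that edge too. Conversely, $r(s)$ is alive by Lemma 3.1(b).

**The WIDE phase.** Let $\mathcal T$ be the family of tight rectangles that respect all blocks and from which no marked edge escapes. By Lemma 3.1(b), its members stay alive throughout the phase.

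**LEMMA 3.5.** *One pass finds, for each marked edge that is the only marked edge of its row, the greatest member of $\mathcal T$ containing it, or reports that no member contains it.*

If no member contains such an edge, we call REDUCE. Otherwise all marked edges have witnesses, and we scan them twice.

After the first step, Lemma 2.4(d) shows that every wide alive rectangle belongs to $\mathcal T$. The second step therefore records the rectangles found by Lemma 3.5 and the rectangles $r(s)$. The records of the first step are never computed.

The records of the second step remain alive. By Lemma 2.4(d), any two of them are equal or share no row. For the same reason, those with at least two rows have no closed row at the end of the phase.

**The CLOSE phase and new marks.** We call one iteration of CLOSE the *closing* of its row. After WIDE, and after each closing, we treat every column $t$ that has just ceased to be intact.

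Such a column belongs to a wide rectangle $r$ recorded in the second step. Choose $s\in r^-$. The cell $(s,t)$ is free by Lemma 3.1(c), and no narrow alive rectangle contains it. We query $(t,s)$ and mark all edges of $t$ that are not returned.

**The NARROW phase.** This phase sometimes finds a wide witness, marks its edge, and stores the witness as a *spare*. Let $Q$ be the union of the spares of earlier rounds and of all rectangles recorded so far in second steps of WIDE or of closings.

An alive rectangle respects each of these wide rectangles. For a spare this follows from Lemma 3.1(a), since its edge has been scanned in the meantime. Consequently, narrow alive rectangles avoid $Q$. Also, if $v\le u$ are alive and $v$ avoids $Q$, then $u$ avoids $Q$.

**LEMMA 3.6.** *One pass divides some of the open edges into $\tilde O(n)$ groups with the following properties.*

(a) *No narrow alive rectangle contains an ungrouped open edge.*

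(b) *The witnesses of a group exist and have a common cell, whose row is called the root of the group. Each witness avoids $Q$ and has at least $d/16$ clean rows, including the root. Every set $Z(t)$ contains fewer than $K$ roots.*

(c) *Each of the following takes $\tilde O(n^2)$ time for all groups together: adding the witnesses of each group one by one while maintaining their meet; computing one chosen witness per group; listing the grouped edges whose witnesses have a given column.*

Mark the ungrouped open edges. Treat each group $e_1,\dots,e_m$ as follows, where $i$ is the first index, if any, for which the meet of the first $i$ witnesses is wide.

1. If there is no such index, *select* the whole group.
2. If the witness of $e_i$ is narrow, select $e_1,\dots,e_i$.
3. If the witness of $e_i$ is wide, mark $e_i$, store its witness as a spare, and *postpone* the rest of the group.

Scan all selected edges in one step. Their witnesses are narrow. View the column sets of these witnesses as hyperedges, and let $C$ be the column set of a connected component. By Lemma 3.1(d) and connectivity,

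$$\text{a narrow alive rectangle with a column in $C$ is below all witnesses of the component.}\tag{2}$$

If $|C|>(d+1)/2$, there is no such rectangle, and we mark all edges in the columns $C$. We also mark all edges of every group in case 2. This is valid because an alive rectangle containing one of them has the column of the group's common cell, and this column lies in such a component.

If $|C|\le(d+1)/2$, let $w$ be the meet of the witnesses of the component. Since $|C|<d$, repeated use of Lemma 2.3 shows that $w$ is a rectangle that was alive before the step. It respects the new records as well. By (2), it is the witness of all its edges, and we may mark the other edges in the columns $C$.

In a second step we scan the edges of all these rectangles $w$. Those that contain an edge become blocks. We discard every old block that shares a column with a selected witness. By Lemma 3.1(d), that witness is below the old block. Hence all edges of the old block have been scanned again or marked, and the condition on blocks is maintained.

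However a column ceases to be intact, it is left with fewer than $K$ open edges, and it gains none later. The same bound holds for the unsaturated columns.

### 3.3. The Number of Rounds

**THEOREM 3.7.** *Each completed round yields a family $\mathcal D$ of disjoint rectangles. The sum of $|F|-p(\mathcal D)$ over all completed rounds of one search is at most $L=36K^2n$.*

PROOF. Take "closed", "intact", "marked" and "open" as of the beginning of NARROW. Consider the following tight rectangles:

1. for each closed row, its free cells and marked edges;
2. the distinct records of the second step of WIDE that have at least two rows;
3. $A(t)\times\{t\}$ for each intact column $t$;
4. the blocks created in this round.

Delete the closed rows from type 2 and the intact columns from type 4, and discard empty rectangles. This gives $\mathcal D$.

Rectangles of types 1 and 2 now have pairwise disjoint row sets, and those of types 3 and 4 have pairwise disjoint column sets. Before the deletions, types 3 and 4 were narrow and alive at the beginning of NARROW. They therefore avoid the marked edges and the wide records, and hence types 1 and 2. Thus $\mathcal D$ is a disjoint family.

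Before the deletions, each demand equals the number of edges in the rectangle. The deletions lose at most one unit per deleted line. By Lemma 2.4(a), this remains true when a rectangle becomes empty. A deleted row was closed in this round, and a deleted column ceases to be intact in this round. The loss over the whole search is therefore at most $2n$.

An edge that lies in none of the listed rectangles is of one of three kinds.

- It was marked in this round before NARROW, and its row is not closed. Such a row has fewer than $K$ marked edges. The total over all rounds is at most $Kn$.
- It is open and becomes marked in NARROW. Counting by columns, the total is at most $Kn$.
- It is postponed.

To count postponements, choose one spare for each pair of a round and a root $a$ that produced a spare. The columns of all witnesses with root $a$ lie in $Z(a)$, so the pair accounts for at most $Kd$ postponed edges. The chosen spare has at least $d^2/32$ free cells.

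Spares of different rounds are disjoint, because new spares avoid $Q$. Within a round, a cell in column $t$ lies only in spares whose roots belong to $Z(t)$, and so in fewer than $K$ chosen spares. Since $|Z|\le nd$, there are at most $32Kn/d$ pairs. Hence there are at most $32K^2n$ postponements. □

### 3.4. The Reduce Step

**THEOREM 3.8.** *If REDUCE is called in round $i$, a cover with $|F|-1$ edges can be found in $O(i)$ passes.*

A *state* at time $\tau$ consists of a cover that follows the schedule up to $\tau$ and an edge of it that is exposed at $\tau$. We construct a state at the time of the call and move it back through each phase in $O(1)$ passes. At time $0$ we delete the exposed edge. Thus the four lemmas below prove the theorem.

We first explain how to test exposure, using the data kept from each round. One pass computes $q(e)$ (Section 4.1). At the end of WIDE or of a closing, the last records of the scanned edges are $O(n)$ explicitly known rectangles. By Lemma 3.1(b), it suffices to check that $q(e)$ respects these.

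Suppose that $q(e)$ is alive when NARROW begins. By Lemmas 3.1(a) and 3.2, it dies in the first step exactly when some selected edge escapes it and has column $t_e$ in its witness. Lemma 3.6(c) finds such an edge. The records of the second step are explicit. So exposure can be tested in $O(1)$ passes at all these times.

**LEMMA 3.9.** *A state at the time of the call can be found in $O(1)$ passes.*

PROOF. Suppose that an unsaturated row has two marked edges. By Lemma 2.4(e), one of them has no witness and is exposed. Test both.

Suppose instead that a marked edge $g$ lies in no member of $\mathcal T$. If $g$ is not exposed, then $q(g)$ is alive and wide, and some marked edge $h$ escapes it. If $h$ is not exposed either, it has a wide witness. By Lemma 2.4(d), $q(g)$ does not respect this witness. Apply Lemma 3.3(b). □

**LEMMA 3.10.** *A state can be moved back through NARROW in $O(1)$ passes.*

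PROOF. Consider the two steps in reverse order. If the current edge $e$ is already exposed before the step, do nothing. Otherwise the test above finds an edge whose record killed $q(e)$. Apply Lemma 3.3(b). □

**LEMMA 3.11.** *A state can be moved back through CLOSE in $O(1)$ passes.*

PROOF. Suppose that $q(h)$ dies during the closing of a row $s$. By Lemma 3.1(b), an edge of $s$ escapes $q(h)$, and $r(s)$ intersects $q(h)$. By Lemmas 3.2 and 3.3, $h$ can slide to $s$, and the new cover follows the schedule up to the beginning of this closing.

Let $(F_0,e)$ be the state. We may assume that $q(e)$ dies during CLOSE, in the closing of a row $s_1$. Slide $e$ to $s_1$ to obtain $F_1$. Prepare the queries of Lemma 3.4 for $F_1$, with rows and columns exchanged.

We construct covers $F_j$ and rows $s_j$, each row closed earlier than its predecessor. The cover $F_j$ arises by sliding an edge to a cell $(s_j,c_j)$, and it follows the schedule up to the beginning of the closing of $s_j$.

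For $j=1$, query the unsaturated row $s_1$. For $j>1$, query row $s_j$ with column $c_j$; this cell is free in $F_1$. At least $K$ edges were scanned in the closing of $s_j$. They are still in that row, since their witness $r(s_j)$ is preserved in $F_{j-1}$. Choose one of them, $h_j$, that is not returned.

*We claim that in $F_j$ the rectangle $q=q(h_j)$, if it exists, is narrow.* Suppose it is wide. The row $s_j$ is now unsaturated, so $q$ has at least two rows and $h_j$ is its only edge. Hence $|q^-|=d+1-|q^+|\le d/2$.

As the construction below ensures, for $2\le i\le j$ the column $c_i$ was intact until the closing of $s_i$. It therefore does not contain $h_j$, which was marked before the closing of $s_j$. Nor is $(s_j,c_i)$ free in $F_j$. For $i=j$ it is an edge. For $i<j$, a free cell would belong to $r(s_j)$, although $c_i$ was still intact after $r(s_j)$ was recorded.

Thus $q$ has none of the columns $c_2,\dots,c_j$, and these are the only columns in which $F_j$ and $F_1$ differ. So $q$ is tight in $F_1$, and the query would have returned $h_j$. This proves the claim.

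At the time when $h_j$ was marked, its witness was wide, and this witness is preserved in $F_{j-1}$. By (1) and the claim, $h_j$ is exposed in $F_j$ at that time. If it was marked before CLOSE began, we are done.

Otherwise it was marked just after the closing of an earlier row $s_{j+1}$, in which its column $c_{j+1}$ ceased to be intact. Slides keep this column saturated, so $q(h_j)$ exists. By Lemmas 3.1(a) and 3.2, a record that kills $q(h_j)$ has column $c_{j+1}$. Hence $q(h_j)$ dies exactly during that closing. Slide $h_j$ to $s_{j+1}$ and continue.

Each row is queried at most once, and no $q(h_j)$ has to be computed. □

**LEMMA 3.12.** *A state can be moved back through WIDE in $O(1)$ passes.*

PROOF. Let $\tau$ be the beginning of the phase, and let "marked" refer to that time. Denote the state by $(F,e)$. We may assume that $q=q(e)$ is alive at $\tau$. By Lemma 3.1(b), we can find a marked edge $g$ that escapes $q$ and whose second record $u$ intersects $q$. Slide $e$ to $s_g$ to obtain $F'$. If $g$ is exposed at $\tau$, we are done.

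Otherwise $q$ respects $u_\tau(g)$, by Lemma 3.3(b). As $g$ escapes $q$, the two rectangles are disjoint although they share a row. By Lemma 2.4(d), $q$ is narrow, so $e$ is unmarked.

Let $q'$ be $q(g)$ in $F'$. By (1), it is also alive in $F$ at time $\tau$, so it is wide. By Lemma 3.2, $q'\not\le u$. In $F$ it therefore dies in the first step of WIDE, so some marked edge escapes it. Let $h$ be any such edge.

If $q$ does not respect $u_\tau(h)$, then sliding $e$ to $s_h$ in $F$ exposes $h$ at time $\tau$. If $q$ does respect it, then $h$ has the same wide witness in $F'$, by Lemma 3.3(a). By Lemma 2.4(d), $q'$ does not respect this witness, so sliding $g$ to $s_h$ in $F'$ exposes $h$. We try each of these two slides that is permitted, and test the outcome. □

## 4. Computing the Witnesses

Each subroutine uses fresh randomness. Let $c$ be a large constant and $K=\lceil3c\ln n\rceil$. Choose each row as a *root* with probability $\pi=\min\{1,c\ln n/d\}$. By Chernoff bounds, the following hold with high probability.

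- There are $\tilde O(n/d)$ roots, and every $Z(t)$ contains fewer than $K$ of them.
- Any fixed set of at least $d/4$ rows contains at least $\pi d/8$ roots.
- Any fixed set of fewer than $d/16$ rows contains fewer than $\pi d/8$ roots.

We apply the probabilistic statements of this section only to polynomially many sets and rectangles, all determined before the relevant random choices.

### 4.1. Small Networks for Tight Rectangles

Fix a root $a$ and a set $B\subseteq A$ that contains $O(Kn)$ edges and whose cells are colored. Unless stated otherwise, there is only one color. A rectangle $v$ is *admissible* if $v\subseteq B$, $a\in v^-$, and each row of $v$ is monochromatic. It is *local* if
$$|B(t)\setminus v^-|\le2|v^+|+K\qquad\text{for all } t\in v^+.$$

Order $B(a)$ randomly as $t_1,\dots,t_\mu$, and put $\rho_j=c\mu\ln n/j$. Read each column as a string of colors, with blanks outside $B$. Let $C_j$ consist of the columns $t_i$, $i\ge j$, that differ from $t_j$ in at most $4\rho_j+2K$ positions.

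The network $N_j$ has node set $B(t_j)\cup C_j$, source $a$ and sink $t_j$. Its arcs are:

- unit arcs from $a$ to the other rows, and from the other columns to $t_j$;
- an infinite arc $s\to t$ whenever $t$ and $t_j$ differ at position $s$;
- a unit arc $s\to t$ for each remaining pair $(s,t)\in F$.

Consider the cut with source side $X\cup(C_j\setminus Y)$, where $a\in X$ and $t_j\in Y$. It is finite exactly when $X\times Y$ is admissible, and then its capacity is
$$|B(t_j)|+|C_j|-d+\sigma(X\times Y).\tag{3}$$
We say that $N_j$ *represents* these rectangles.

**LEMMA 4.1.** *The networks for one root have total size $\tilde O(\mu n)$ and can be built in that time. With high probability, a fixed local admissible rectangle $v$ with first column $t_j$ has $|v^+|\le\rho_j$ and is represented by $N_j$.*

PROOF. The first $m$ columns miss $v^+$ with probability at most $e^{-m|v^+|/\mu}$. This gives $|v^+|\le\rho_j$ with high probability. Any two columns of $v$ agree on $v^-$, so by locality they differ in at most $4|v^+|+2K$ positions. Hence $v^+\subseteq C_j$.

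After near-linear preprocessing with a suffix tree, the first $x$ mismatches of any two strings can be listed in $O(x)$ time [Galil and Giancarlo 1986]. Thus $N_j$ is built in $O(\mu\rho_j+Kn)$ time. Sum over $j$. □

For a cover, call the tight rectangles represented by $N_j$ its *members*. If there are any, they are exactly its minimum cuts, by (3).

Compute an integral maximum flow. The minimum cuts are the cuts whose source side is left by no residual arc [Picard and Queyranne 1980]. So the members are described by implications of the form "if $x$ is on the sink side, so is $y$". We let every node imply the sink, and the source imply every node. We may restrict the members by adding further implications, which also allows us to force a node to either side.

A larger sink side means a smaller rectangle, and a union of sink sides gives the meet. Graph searches therefore find, in linear time, the least member and the greatest member with prescribed nodes on the sink side. We can also list all edges that lie in some member. These are the edges whose unit arc carries flow and joins different strong components of the implication graph.

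To compute $q(e)$, use a single such network with $B=A$, source $s_e$, sink $t_e$ and all columns of $A(s_e)$. It has size $O(n^2)$, and $q(e)$ is its least member.

### 4.2. The Three Subroutines

PROOF OF LEMMA 3.4. Build the networks with $B=Z$ for all roots, and store their least members. This takes one pass, since $\mu<d$. Given a query $(t,s)$, find for each root $a\in Z(t)$ the largest $j$ for which the least member of $N_j$ has column $t$ and lacks row $s$. We return at most one edge for each such root.

Let $(x,t)$ be an edge in a narrow tight rectangle $v$ without row $s$. With high probability, some clean row $a$ of $v$ is a root. By Lemma 2.4(c), the clean rows of $v$ form a tight rectangle in $Z$. By taking joins, there is a greatest tight rectangle $w\subseteq Z$ that contains $(a,t)$ and lacks row $s$.

We have $w^+\subseteq v^+$, and $|w^+|\ge2$ by Lemma 2.4(b). Among the columns $w^+$, the only cell of row $x$ that is not free is $(x,t)$.

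The rectangle $w$ is local, so it is a member of the network of its first column. Every member that has column $t$ and lacks row $s$ is below $w$, and so has that column. Hence this network is the $N_j$ that we found.

If $t\ne t_j$, then $x$ is a node on the sink side of the minimum cut $w$. The arc $a\to x$ carries a unit of flow. This unit cannot return to the source side, so it continues to $t$. Only one unit passes through $t$, and this identifies $x$.

If $t=t_j$, compute $w$ as the greatest member without row $s$. At most one edge $(x,t)$ has all cells of $\{x\}\times(w^+\setminus\{t\})$ free, because adding two such rows to $w$ would contradict Lemma 2.4(a). We find it in $O(n\rho_j)$ time. This case occurs at most once per network, so its total cost is $\tilde O(n^2)$.

For an unsaturated column, the same proof works with all conditions on $s$ dropped. □

PROOF OF LEMMA 3.5. The family $\mathcal T$ is closed under joins of intersecting members $u,v$. Indeed, a marked edge that escapes $u\vee v$ lies in $u$ or $v$, and so in $u\wedge v$. Its row then belongs to both rectangles, so it lies in both, a contradiction.

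Let $u$ be the greatest member containing an edge as in the lemma. It is alive, and hence wide. By Lemma 2.4(a), none of its rows has two marked edges. Each of its edges is marked or lies in a block, since otherwise deleting the column of that edge would give a greater member.

Let $B$ consist of the free cells, the marked edges that are the only marked edge of their row, and the edges in blocks. Then $u\subseteq B$, and $B$ has at most $2n$ edges. Color each cell by the block containing it, using one further color for the remaining cells. The columns of $u$ are monochromatic because $u$ respects the blocks.

We apply Section 4.1 with rows and columns exchanged. To check locality, let $s\in u^-$. Fewer than $|u^-|$ free cells of row $s$ lie outside $u$, and no marked edge of $s$ does. If an edge of row $s$ lies in a block but outside $u$, that block is disjoint from $u$. The block has only one edge in row $s$, and it has a free cell there. Since blocks are disjoint, $|B(s)\setminus u^+|<2|u^-|$.

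With high probability $u$ has a root column and is represented. The values $\mu$ sum to $\tilde O(n)$, so the networks take one pass.

We now restrict the members of each network to $\mathcal T$. For each block that has the sink row, require that a member has all or none of the block's columns. Together with the coloring, this says exactly that the blocks are respected.

Exclude all rows with two or more marked edges. For each remaining row of the network with a marked edge $g$, there are two cases.

- If $g$ has a unit arc that carries flow, no member lacks both $s_g$ and $t_g$. Require the column $t_g$.
- Otherwise no member contains $g$. Exclude the row $s_g$.

In either case the requirement says exactly that $g$ does not escape. We have added $O(n)$ implications per network.

Compute the greatest member of every network. Among those containing a given marked edge, the one maximizing $|v^-|-|v^+|$ is the required $u$. □

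PROOF OF LEMMA 3.6. At this point the last record of every scanned marked edge lies in $Q$, and that of every scanned open edge is a block.

For a root $a$, start with the free cells and the open edges in the columns $Z(a)$, and remove $Q$. For each block $w$, also remove the cells $(s,t)$ with $t\in w^+$ for which exactly one of $s,a$ lies in $w^-$. Let $B$ be what remains. In each network, for every block with $a\in w^-$, require all or none of its columns.

The members now avoid $Q$ and respect the blocks, so they are alive by Lemma 3.1(b). Suppose that a member contains an open edge $e$. Then the witness of $e$ exists and is above that member. It therefore avoids $Q$ and has $a$ as a clean row.

Conversely, suppose that the witness of $e$ avoids $Q$ and has $a$ as a clean row. By Lemma 3.1(c), all its edges are open. Since it respects the blocks, it lies in $B$ and meets the added requirements. It is local by Lemma 2.4(c), because a column has fewer than $K$ open edges. With high probability it is a member of the network of its first column.

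Count the roots for which $e$ lies in a member. Leave $e$ ungrouped if there are fewer than $\pi d/8$. By the sampling bounds, every edge with a narrow witness is grouped, and every grouped edge has at least $d/16$ clean rows in its witness.

For a grouped edge, choose one such root $a$ and the largest $j$ for which a member of $N_j$ contains $e$. Put $e$ in the group $(a,j)$. Every member containing $e$ has all columns of its witness, so $t_j$ is the first column of the witness. Thus the witness contains $(a,t_j)$ and is a member of $N_j$. Its sink side is the set of nodes implied by $t_e$. This proves (a) and (b).

For (c), the meets are maintained by one incremental search in each network, and a single witness takes one search. The witnesses with a given column are found by a backward search from that column. □

## 5. Running Times

**LEMMA 5.1.** *A cover with at most $2n$ edges more than the optimum can be found with high probability in $O(n^3)$ time and $O(n\log n)$ passes.*

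PROOF. By one maximum flow computation, find a largest set $Z_0\subseteq A$ with at most $d-1$ cells in each line. Every cover has at least $|A|-|Z_0|$ edges. Start with $Z=\emptyset$, and add the cells of $Z_0$ one at a time, rejecting a cell if $A\setminus Z$ would cease to be a cover.

In the final cover, each rejected cell lies in a tight rectangle, and its row and column are both unsaturated. By Lemma 2.4(e), at most $2n$ cells are rejected. Binary search finds each rejected cell with $O(\log n)$ feasibility tests.

It remains to test a set $Z\subseteq Z_0$ in $O(1)$ passes. By Lemma 2.1, we look for a rectangle $v\subseteq Z$ of demand one. By running the test in both orientations, we may assume that $|v^-|\ge(d+1)/2$. With high probability $v$ has a root row. It is local for $B=Z$, since $|Z(t)\setminus v^-|\le d-1-|v^-|<|v^+|$. By Lemma 4.1 and (3), it is detected by a cut of capacity less than $|B(t_j)|+|C_j|-d$. Conversely, any such cut gives a violated rectangle. □

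PROOF OF THEOREM 2.2. Start with the cover of Lemma 5.1, and run SEARCH again after each call to REDUCE.

Suppose that the current cover exceeds the optimum by $\gamma\ge1$. Every completed round has $|F|-p(\mathcal D)\ge\gamma$. By Theorem 3.7, REDUCE is called within $L/\gamma+1$ rounds, and Theorem 3.8 saves an edge.

If the cover is optimal, Theorem 3.8 shows that REDUCE is never called. By Theorem 3.7, one of the first $L+1$ rounds then has $p(\mathcal D)=|F|$.

A round takes $O(1)$ passes, so the total number of passes is
$$O\Bigl(n\log n+L+\sum_{\gamma=1}^{2n}\bigl(L/\gamma+1\bigr)\Bigr)=O(n\log^3n).$$
For $c$ large enough, all subroutine calls succeed with high probability. We stop the algorithm if it exceeds its time bound.

An integral maximum flow in a network with $m$ arcs and polynomially bounded integer capacities can be found in $m^{1+o(1)}$ time [Chen et al. 2022], even deterministically [van den Brand et al. 2023]. A pass then takes $n^{2+o(1)}$ time. In a unit network with $O(n)$ nodes, blocking flows take $O(m\sqrt n)$ time [Even and Tarjan 1975], and a pass takes $\tilde O(n^{2.5})$ time. The two bounds follow. □

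For digraphs the possibility of error can be removed. The dual family is easy to check, and the vertex connectivity of a digraph with $m$ edges can be computed deterministically in $mn^{1+o(1)}$ time [Jiang et al. 2025]. Repeating the algorithm until both checks succeed always gives an optimal augmentation, in expected time $n^{3+o(1)}$.

## 6. Conclusion

Randomization lowers the time for optimal directed vertex connectivity augmentation from $O(n^7)$ to $n^{3+o(1)}$. The lemmas on witnesses and slides rest mainly on uncrossing. The bound on the number of rounds and the small networks use the particular demand $|v^-|+|v^+|-d$. We therefore obtain no new bound for general crossing supermodular functions or for $S$–$T$ edge connectivity.

Two questions remain. One is whether the same running time can be reached deterministically. The other is whether one search can save many edges at once, as a phase of the Hopcroft–Karp algorithm does, which might lead to a subcubic algorithm.

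## References

BELGI, A. AND NUTOV, Z. 2026. Constant-factor approximations for minimum-cost $k$-connected spanning subgraphs. arXiv:2612.09940.

BENCZÚR, A. A. 2003. Pushdown-reduce: An algorithm for connectivity augmentation and poset covering problems. *Discrete Appl. Math. 129*, 233–262.

VAN DEN BRAND, J., CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., SACHDEVA, S., AND SIDFORD, A. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS 2023*.

CHEN, L., KYNG, R., LIU, Y. P., PENG, R., PROBST GUTENBERG, M., AND SACHDEVA, S. 2022. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS 2022*.

CHERIYAN, J. AND THURIMELLA, R. 2000. Approximating minimum-size $k$-connected spanning subgraphs via matching. *SIAM J. Comput. 30*, 528–560.

EVEN, S. AND TARJAN, R. E. 1975. Network flow and testing graph connectivity. *SIAM J. Comput. 4*, 507–518.

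FRANK, A. AND JORDÁN, T. 1995. Minimal edge-coverings of pairs of sets. *J. Comb. Theory Ser. B 65*, 73–110.

FRANK, A. AND JORDÁN, T. 1999. Directed vertex-connectivity augmentation. *Math. Prog. 84*, 537–553.

FRANK, A. AND VÉGH, L. A. 2008. An algorithm to increase the node-connectivity of a digraph by one. *Discrete Optim. 5*, 677–684.

GALIL, Z. AND GIANCARLO, R. 1986. Improved string matching with $k$ mismatches. *SIGACT News 17*, 4, 52–54.

HAO, J. AND ORLIN, J. B. 1994. A faster algorithm for finding the minimum cut in a directed graph. *J. Algorithms 17*, 424–446.

HOPCROFT, J. E. AND KARP, R. M. 1973. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput. 2*, 225–231.

JIANG, Y., NALAM, C., SARANURAK, T., AND YINGCHAREONTHAWORNCHAI, S. 2025. Deterministic vertex connectivity via common-neighborhood clustering and pseudorandomness. arXiv:2503.20985.

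JORDÁN, T. 1993. Increasing the vertex-connectivity in directed graphs. In *Proceedings of ESA 1993*, Lecture Notes in Computer Science 726, 236–247.

JORDÁN, T. 1995. On the optimal vertex-connectivity augmentation. *J. Comb. Theory Ser. B 63*, 8–20.

LI, J., NANONGKAI, D., PANIGRAHI, D., SARANURAK, T., AND YINGCHAREONTHAWORNCHAI, S. 2021. Vertex connectivity in poly-logarithmic max-flows. In *Proceedings of STOC 2021*. arXiv:2104.00104.

MADER, W. 1985. Minimal $n$-fach zusammenhängende Digraphen. *J. Comb. Theory Ser. B 38*, 102–117.

PICARD, J.-C. AND QUEYRANNE, M. 1980. On the structure of all minimum cuts in a network and applications. *Math. Prog. Study 13*, 8–16.

VÉGH, L. A. AND BENCZÚR, A. A. 2008. Primal-dual approach for directed vertex connectivity augmentation and generalizations. *ACM Trans. Algor. 4*, 2, Article 20.
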